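# The Price of Learning the Basis in Multivariate Local Fitting

Claude

*Autonomous unpublished manuscript*

## Summary

A suitable basis can reduce the bias of a local fit, but it is rarely known. We study how much of the gain survives when the basis must be found from the data. There are $d\ge2$ predictors, each basis function depends on one of them, and products of at most $r$ basis functions enter the fit. Polynomials approximate the regression function locally to order $h^\alpha$, and some unknown basis does so to order $h^\beta$, where $\beta>\alpha$.

For sub-Gaussian errors and design densities bounded above and below, we determine the minimax rate. It equals the rate for a known basis exactly when $\beta/\alpha\le d$. A repeated pre-fit attains the known-basis rate in polynomial time when $\beta/\alpha<1+(d-1)/r$, and it has an explicit rate otherwise. Under the hypergraphic planted clique conjecture, no polynomial-time estimator has a better exponent, provided that $\alpha\ge d/4$ and that a sufficiently large fixed number of basis functions is admitted. For estimators of polylogarithmic degree in the responses we prove the same lower bound without any conjecture, for all $\alpha$ and two or more basis functions per coordinate.

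**Key Words:** Bias reduction, data-driven basis, local polynomial fitting, minimax rate, statistical–computational gap.

## 1 Introduction

Einbeck (2003) replaced the polynomials in multivariate local regression by general basis functions. For bases without interactions, where each function depends on a single coordinate, he showed that a good choice lowers the bias and leaves the asymptotic variance unchanged. The univariate power basis is treated in Einbeck (2004). The 2003 paper asks whether a suitable basis can be obtained from the data. It proposes to use a pre-fit, supports this by simulation, and leaves the theory of such a random basis open.

Existing theory covers some neighbouring problems. Glad (1998) and Fan, Wu & Feng (2009) guide a smoother by a parametric pilot. Horowitz & Mammen (2007) and Schmidt-Hieber (2020) allow unknown nonparametric transformations, but their estimators require the global solution of nonconvex problems. Peng, Khoo & Wang (2024) learn univariate functions spectrally for densities of globally low rank, with range estimates that depend on the smallest singular value.

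The closest results concern tensors. For a tensor of fixed rank with $N$ entries, spectral methods pay a price of order $\sqrt N$ in addition to the number of parameters. See Zhang & Xia (2018), Montanari & Sun (2018) and Xia, Yuan & Zhang (2021). Zhang & Xia (2018) and Lee & Wang (2023) show that this price is necessary under a planted clique conjecture. In these models a gap between statistical and computational limits appears only from order three on.

A local fit has a different structure. Its coefficients change freely among $k^d$ neighbourhoods of width $h=1/k$, while the basis is shared along each coordinate. We show that the computational price then becomes $\sqrt{kN}$, where $N$ is the dimension of the pre-fit. The factor $\sqrt k$ leads to the threshold $1+(d-1)/r$, and it produces a gap already for two predictors. The upper bound needs no eigenvalue gap and no smoothness, monotonicity or non-degeneracy of the basis. The lower bounds hold in the two senses described in the Summary.

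Section 2 sets up the problem and gives the minimax rate. Section 3 contains the algorithm and its oracle inequality, and Section 4 the lower bounds for feasible estimators. An example follows in Section 5 and a discussion in Section 6. Conditions and proofs are collected in the Appendix.

## 2 Multivariate local regression using an unknown basis

We observe i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, with
$$Y_i=m(X_i)+\epsilon_i,\qquad X_i\in[0,1]^d .$$
For functions, $\|\cdot\|$ is the norm of $L^2[0,1]^d$. Fix integers $d\ge2$, $1\le r\le d$, $p\ge0$ and $q\ge1$.

A *basis* is an arbitrary family $\Phi=(\phi_{j\nu})_{j\le d,\,\nu\le q}$ in $L^2[0,1]$. Let $V(\Phi)$ be the span of the products
$$u_1(x_1)\cdots u_d(x_d),\qquad u_j\in\{1,x_j,\dots,x_j^p,\phi_{j1},\dots,\phi_{jq}\},$$
in which at most $r$ factors are taken from $\Phi$. For $r=1$ this space contains the regressors used in Section 3 of Einbeck (2003). Larger $r$ admits the mixed terms of his generalized Taylor expansion.

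We localize by dividing $[0,1]^d$ into $k^d$ cubes of side $1/k$. Let $V_k(\Phi)$ consist of the functions which agree on each cube with some member of $V(\Phi)$. Let $\mathcal P_k$ be its subspace of piecewise polynomials of coordinate degree at most $p$. We measure the bias of the best basis and of the polynomial basis by
$$A_k(m)=\inf_\Phi\operatorname{dist}(m,V_k(\Phi)),\qquad B_k(m)=\operatorname{dist}(m,\mathcal P_k).$$
For $0<\alpha<\beta\le p+1$ and $R>0$ put
$$\mathcal M=\{m:\ |m|\le R,\ \ B_k(m)\le Rk^{-\alpha},\ \ A_k(m)\le Rk^{-\beta}\ \text{ for all }k\ge1\}.$$

All rates will have the form $\rho_n(\gamma)=n^{-2/(2+\gamma)}$, so that a smaller $\gamma$ is better. Balancing squared bias against the variance $k^d/n$ gives $\gamma=d/\alpha$ for polynomials. For the best basis it gives the *oracle rate* $\rho_n(d/\beta)=n^{-2\beta/(2\beta+d)}$. We need three further exponents:
$$\gamma_{\rm stat}=\max\Big\{\frac d\beta,\frac1\alpha\Big\},\qquad
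\gamma_{\rm comp}=\frac r{2\alpha}+\frac{d-r+1}{2\beta},\qquad
\gamma_{\rm lin}=\frac r\alpha+\frac{d-r}\beta .$$
Positive constants $c,C$ depend only on the fixed parameters, including those in Appendix A.

**Theorem 1.** *Under (A1) and (A2) there is an estimator with*
$$\sup_{m\in\mathcal M}E\|\hat m-m\|^2\le C\rho_n(\gamma_{\rm stat}).$$
*Under (A4) every estimator has maximal risk at least $c\rho_n(\gamma_{\rm stat})$.*

Thus, with unlimited computation, ignorance of the basis costs only a constant exactly when $\beta\le d\alpha$. Some restriction on the basis is essential for this. If arbitrary $d$-variate basis functions were admitted, the choice $\phi=m$ would always have zero bias, and the condition on $A_k$ would carry no information.

## 3 Finding the basis from the data

The estimator of Theorem 1 searches an exponentially large net. We now extract the basis from an undersmoothed pre-fit, whose bandwidth is $1/M$. Let $k\le M$ be powers of two and set
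$$N=M^rk^{d-r}.$$

Let $\mathcal C\subset L^2[0,1]$ be the piecewise polynomials of degree at most $p$ on the $k$-grid. For $l=1,\dots,k$, let $\mathcal F_l$ be the piecewise polynomials of that degree on the $M$-grid which vanish outside the $l$-th interval of the $k$-grid and are orthogonal to $\mathcal C$. Put $\mathcal F=\bigoplus_l\mathcal F_l$.

Let $\mathcal H$ be the orthogonal sum of all $d$-fold tensor products of $\mathcal C$ and $\mathcal F$ with at most $r$ factors $\mathcal F$. Its dimension is at most $CN$. Write $P_{\mathcal H}$ for the orthogonal projection on $\mathcal H$ and $K_{\mathcal H}$ for its kernel. Define $\mathcal G$ in the same way with $d-1$ factors, at most $r-1$ of which are $\mathcal F$.

For $z\in\mathcal H$, the *slab matrix* $z^{(jl)}$ represents, in orthonormal bases, the component of $z$ in $\mathcal F_l\otimes\mathcal G$. Here $\mathcal F_l$ refers to the variable $x_j$ and indexes the rows.

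Given subspaces $U_{jl}\subset\mathcal F_l$, let $\Pi_j$ project in the variable $x_j$ on $\mathcal C\oplus\bigoplus_lU_{jl}$. These are commuting orthogonal projections of $\mathcal H$. We put
$$\Pi=\Pi_1\cdots\Pi_d. \tag{1}$$
If all $U_{jl}$ have dimension at most $Q$, their spanning functions can be pieced together over $l$ into a basis $\Phi$ with $Q$ functions per coordinate. Then $\Pi\mathcal H=V_k(\Phi)$, so that $\Pi$ performs a local fit with this basis.

With the density bounds $f_0,f_1$ from (A1), set
$$\vartheta=1-\frac{f_0}{2f_1},\qquad Q=q+\Big\lceil\frac{3dq}{(1-\vartheta)^2}\Big\rceil,\qquad n_t=\Big\lfloor\frac{(1-\vartheta)\vartheta^{t^*-t}n}6\Big\rfloor,$$
where $t^*$ is the largest integer for which $n_1\ge1$. Start with $g_0=0$. For $t=1,\dots,t^*$ take three fresh subsamples of size $n_t$ and proceed as follows.

1. **Pre-fit.** From subsample $\nu=1,2,3$ compute
$$\hat z_\nu=P_{\mathcal H}g_{t-1}+\frac1{f_1n_t}\sum_i\{Y_i-g_{t-1}(X_i)\}K_{\mathcal H}(X_i,\cdot).$$
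2. **Basis.** Let $U_{jl}$ be spanned by eigenvectors for the $Q$ largest eigenvalues of the symmetric part of $\hat z_1^{(jl)}(\hat z_2^{(jl)})^T$. If $\dim\mathcal F_l\le Q$, take $U_{jl}=\mathcal F_l$.
3. **Refit.** Compute $\Pi\hat z_3$. On each cube of side $1/M$ where its mean square exceeds $R^2$, rescale it to mean square $R^2$. Call the result $g_t$.

These steps use at most half of the data. Run them on the same half for all dyadic pairs $k\le M\le n$. Let $\hat m$ be the final iterate with the smallest residual sum of squares on the other half.

**Theorem 2.** *The estimator $\hat m$ is computable in polynomial time and does not depend on $\alpha$ or $\beta$. Under (A1) to (A3), for $n\ge3$ and all dyadic $k\le M\le n$,*
$$E\|\hat m-m\|^2\le C\Big\{A_k(m)^2+\frac{k^d}n+B_M(m)^2+\frac{(M+\sqrt{kN})\log^3n}n\Big\}. \tag{2}$$
*Consequently*
$$\sup_{m\in\mathcal M}E\|\hat m-m\|^2\le C\Big\{\rho_n(d/\beta)+\rho_{n/\log^3n}\big(\max\{1/\alpha,\gamma_{\rm comp}\}\big)\Big\}. \tag{3}$$
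*In particular, $\hat m$ attains the oracle rate, with no logarithmic factor, if*
$$\frac\beta\alpha<1+\frac{d-1}r. \tag{4}$$

The first two terms of (2) are the squared bias and the variance of the best basis. The other two are the price of finding it. For $r=1$ we have $\gamma_{\rm comp}=(1/\alpha+d/\beta)/2\le\gamma_{\rm stat}$. In that case $\hat m$ is minimax up to logarithms for all $\alpha$ and $\beta$.

## 4 Lower bounds for feasible estimators

If $r\ge2$ and $\beta/\alpha>1+(d-1)/r$, then $\gamma_{\rm comp}>\gamma_{\rm stat}$, and (3) misses the minimax rate by a power of $n$. The next two theorems show in what sense this loss is unavoidable. The first rests on the hypergraphic planted clique conjecture, stated as (A5).

**Theorem 3.** *Assume (A4) and (A5). Let $q\ge2\lceil4\beta\rceil$ and $\gamma_{\rm lin}<4+1/\beta$; the latter holds whenever $\alpha\ge d/4$. If $0<\gamma<\gamma_{\rm comp}$, then no randomized polynomial-time estimator satisfies*
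$$\sup_{m\in\mathcal M}E\|\hat m-m\|^2=O(\rho_n(\gamma)).$$
*Hence the infimum of the exponents attainable in polynomial time is*
$$\max\Big\{\frac d\beta,\ \frac1\alpha,\ \frac r{2\alpha}+\frac{d-r+1}{2\beta}\Big\}. \tag{5}$$

The second bound is unconditional but restricts the form of the estimator. Let $\mathbb X=(X_1,\dots,X_n)$. We say that $\hat m$ has *degree at most $D$* if
$$\hat m(x)=\sum_{I\subset\{1,\dots,n\},\ |I|\le D}F_I\big(x,\mathbb X,(Y_i)_{i\in I}\big)$$
with arbitrary measurable functions $F_I$. Every linear smoother has degree one. This includes every local fit whose basis and bandwidth do not depend on the responses. Failure at polylogarithmic degree is commonly taken as evidence of computational hardness (Schramm & Wein 2022).

**Theorem 4.** *Assume (A4) and $q\ge2$. For every $D\ge1$, each estimator of degree at most $D$ satisfies*
$$\sup_{m\in\mathcal M}E\|\hat m-m\|^2\ge c\,(nD^r)^{-2/(2+\gamma_{\rm comp})}.$$
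*For $D=1$ the maximal risk is at least $c\rho_n(\gamma_{\rm lin})$.*

## 5 Example

The test function of Einbeck (2003),
$$(1-x_1)\sin 12x_2+x_1^2\cos16x_1,$$
belongs to $V(\Phi)$ with $p=q=r=1$. More generally, consider
$$m(x)=\sum_{|S|\le r}a_S(x)\prod_{j\in S}\phi_j(x_j),$$
with unknown $\beta$-Hölder coefficients $a_S$ and unknown $\alpha$-Hölder functions $\phi_j$. Taylor expansion of $m$ and of the $a_S$ shows that $m\in\mathcal M$ for suitable $R$.

Table 1 lists the rates over $\mathcal M$ for $d=\alpha=2$. Here the usual bound for local polynomials is $n^{-2/3}$.

| $r$ | $\beta$ | Limit for linear smoothers | Algorithm of Section 3 | Minimax | Oracle |
|---|---|---|---|---|---|
| 1 | 3 | 12/17 | 3/4 | 3/4 | 3/4 |
| 1 | 4 | 8/11 | 4/5 | 4/5 | 4/5 |
| 2 | 3 | 2/3 | 3/4 | 3/4 | 3/4 |
| 2 | 4 | 2/3 | 16/21 | 4/5 | 4/5 |
| 2 | 6 | 2/3 | 24/31 | 4/5 | 6/7 |

Table 1: Powers of $1/n$ in the risk, ignoring logarithms ($q\ge2$).

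In the third row no linear smoother improves on the polynomial rate, whereas the learned basis recovers the whole gain. In the fourth row the data contain enough information for the oracle rate, but under the assumptions of Theorem 3 it cannot be reached in polynomial time.

## 6 Discussion

A data-driven basis can improve the rate of a multivariate local fit, and the results above say by how much. Within the range (4), the best basis without interactions is as useful unknown as known, up to a constant. Beyond it, the exponent is (5) under the conditions of Theorem 3.

The procedure keeps Einbeck's idea of a pre-fit but changes its use. The pre-fit is undersmoothed, only its local principal components enter the basis, and the step is repeated to remove the effect of the unknown design density. We localize by cubes rather than by a moving kernel, and we make no claim about the original two-step rule.

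The constants and the sample splitting were chosen for the proofs, and we have not examined finite-sample performance. The exact logarithmic factors remain open. So does a reduction from (A5) for small $q$ or for $\gamma_{\rm lin}\ge4+1/\beta$.

# Appendix

## A Regularity conditions

**(A1)** $X$ has an unknown density $f$ on $[0,1]^d$ with known bounds $0<f_0\le f\le f_1$.

**(A2)** $E(e^{t\epsilon}\mid X)\le e^{\sigma^2t^2/2}$ for all real $t$.

**(A3)** $|m|\le R$, with $R$ known.

**(A4)** (For lower bounds.) $X$ is uniform, and $\epsilon$ is standard normal and independent of $X$.

**(A5)** (For Theorem 3 only.) Fix any $s\ge2$ and $\tau\in(0,1/2)$. Consider the random $s$-uniform hypergraph on $v$ vertices with edge probability $1/2$, and the same hypergraph with a clique planted on $\lfloor v^{1/2-\tau}\rfloor$ uniformly chosen vertices. No randomized polynomial-time test distinguishes them with both error probabilities tending to zero.

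Condition (A5) is a weak form of the conjecture in Zhang & Xia (2018) and Luo & Zhang (2020). An estimator runs in polynomial time if $\hat m(x)$ can be evaluated in time polynomial in $n$. As is customary, algorithms may draw uniform and normal variables, and rounding of real numbers is disregarded. See Ma & Wu (2015) on discretization.

## B Proofs

### B.1 Proof of Theorem 1

We start with a standard selection bound.

**Lemma 1.** *Assume (A1) to (A3). Let $\hat g$ minimize the residual sum of squares of $n$ observations over $H$ fixed functions, all bounded by a constant. Then*
$$E\|\hat g-m\|^2\le C\Big(\min_g\|g-m\|^2+\frac{\log H}n\Big).$$

*Proof.* Put $\Delta=g-m$ and $W_g=\sum_i\{\Delta(X_i)^2-2\epsilon_i\Delta(X_i)\}$. Let $\|\cdot\|_f$ be the norm weighted by $f$. For a small constant $t>0$,
$$E\big(e^{-t(\Delta^2-2\epsilon\Delta)}\mid X\big)\le e^{-t\Delta^2/2}\le1-t\Delta^2/4 .$$
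Hence $E\exp(tn\|\Delta\|_f^2/4-tW_g)\le1$. Summing over $g$ and using Jensen's inequality gives
$$tnE\|\hat g-m\|_f^2/4\le tEW_{\hat g}+\log H.$$
Finally $EW_{\hat g}\le n\min_g\|g-m\|_f^2$. ∎

Let $\mathcal S_q$ be the closed cone of those $z\in\mathcal H$ whose slab matrices all have rank at most $q$. Equivalently, $z=\Pi z$ for some projection (1) with all $\dim U_{jl}\le q$.

Let $P$ be the projection on $\mathcal P_M$. If $z\in V_k(\Phi)$, then $Pz\in\mathcal S_q$, since we may span $U_{jl}$ by the $\mathcal F_l$-components of the $\phi_{j\nu}$. As $\|m-Pz\|\le\|m-Pm\|+\|m-z\|$, we obtain
$$\operatorname{dist}(m,\mathcal S_q)\le A_k(m)+B_M(m). \tag{6}$$

**Upper bound.** The projections of rank at most $2q$ in $\mathcal F_l$ have a $1/(16d)$-net in operator norm with at most $e^{CM/k}$ elements. Therefore the corresponding projections (1) have a $1/16$-net with at most $e^{CM}$ elements. Each has a range of dimension at most $Ck^d$. It follows that the unit ball of $\mathcal S_{2q}$ is covered by $e^{C(M+k^d)}$ balls of radius $1/8$.

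Let $\mathcal B\subset\mathcal M$ have diameter at most $2\delta\le2R$. By (6) we can choose dyadic $k\asymp\delta^{-1/\beta}$ and $M\asymp\delta^{-1/\alpha}$ so that each $m\in\mathcal B$ is within $\delta/8$ of some $m^*\in\mathcal S_q$. For fixed $m_0\in\mathcal B$, the differences $m^*-m_0^*$ lie in $\mathcal S_{2q}$ and have norm at most $3\delta$. Thus $\mathcal B$ is covered by $\exp(C\delta^{-\gamma_{\rm stat}})$ sets of diameter at most $\delta$.

Iterate this, starting from $\delta=R$. The logarithms form a geometric series, so $\mathcal M$ contains a $\delta$-net of logarithmic size at most $C\delta^{-\gamma_{\rm stat}}$. Apply Lemma 1 with $\delta^2=\rho_n(\gamma_{\rm stat})$.

**Lower bound.** The class $\mathcal M$ contains a ball of $\beta$-Hölder functions of $d$ variables. It also contains a ball of $\alpha$-Hölder functions of $x_1$ alone, because these have $A_k=0$. The lower bounds of Stone (1982) for the two balls are $c\rho_n(d/\beta)$ and $c\rho_n(1/\alpha)$. ∎

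### B.2 Proof of Theorem 2

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\sigma_i(\cdot)$ the $i$-th singular value.

Step 2 is a local version of the higher-order singular value decomposition (De Lathauwer, De Moor & Vandewalle 2000). The two subsamples play the role of the diagonal correction in Montanari & Sun (2018). Retaining more directions than the target has, so that truncation is almost non-expansive, is an idea from Jain, Tewari & Kar (2014).

**Lemma 2.** *Let $z\in\mathcal H$ and $m^*\in\mathcal S_q$. Let $\Pi$ be as in (1), let $\Pi_{jl}$ project on $U_{jl}$, and put $\omega_{jl}=\|(I-\Pi_{jl})z^{(jl)}\|$. Then*
$$\|\Pi z-m^*\|\le\|z-m^*\|+\omega,\qquad\text{where }\ \omega^2=q\sum_{j,l}\omega_{jl}^2 .$$

*Proof.* Put $\Delta=z-m^*$ and $w=(I-\Pi)m^*$. Then $w$ is the orthogonal sum of the functions $w_j=\Pi_1\cdots\Pi_{j-1}(I-\Pi_j)m^*$. With $\mathcal F$ referring to $x_j$, we have $w_j\in\mathcal F\otimes\mathcal G$. Each $w_j^{(jl)}$ has rank at most $q$ and columns orthogonal to $U_{jl}$. Hence
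$$\langle w,z\rangle\le\sum_{j,l}\sqrt q\,\|w_j^{(jl)}\|_F\,\omega_{jl}\le\|w\|\,\omega .$$
Since $\|w\|^2=\langle w,z\rangle-\langle w,\Delta\rangle$, this gives $\|w\|\le\omega+\|(I-\Pi)\Delta\|$. Therefore
$$\|\Pi z-m^*\|^2=\|\Pi\Delta\|^2+\|w\|^2\le(\|\Delta\|+\omega)^2.\qquad∎$$

**The noise in one slab.** Fix a round and condition on $g=g_{t-1}$. By step 3 and the equivalence of norms for polynomials, $|g|\le C$. The three pre-fits are independent with mean
$$z=P_{\mathcal H}\{g+(f/f_1)(m-g)\}.$$
Fix $j,l$ and write $Z=z^{(jl)}$ and $E_\nu=\hat z_\nu^{(jl)}-Z$. Let the columns of $O$ be an orthonormal basis of the row space of $Z$. Put $\lambda=\log n$, $u=M/k+\sqrt{N/k}$ and
$$\eta_{jl}=\|E_1O\|^2+\|E_2O\|^2+\|E_1E_2^T\|.$$

**Lemma 3.** *If $n_t\ge ku$, then $E\eta_{jl}\le C\lambda^3u/n_t$.*

*Proof.* Write $[S]=(E\|S\|^s)^{1/s}$, where $s$ is a sufficiently large constant multiple of $\lambda$. For i.i.d. matrices $S_i$ with dimensions at most $Cn^d$,
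$$\Big[\frac1{n_t}\sum_{i\le n_t}(S_i-ES_i)\Big]\le C\sqrt{\frac{s\max\{\|ES_1S_1^T\|,\|ES_1^TS_1\|\}}{n_t}}+\frac{Cs[S_1]}{n_t}.$$
This is the matrix moment inequality of Chen, Gittens & Tropp (2012, Theorem A.1), applied to symmetrized self-adjoint dilations, together with $[\max_i\|S_i\|]\le n^{1/s}[S_1]$.

The matrix $E_\nu$ is a centred average of terms $\zeta ab^T$, where $\zeta=(Y-g(X))/f_1$. The vectors $a$ and $b$ contain the orthonormal bases of $\mathcal F_l$ and $\mathcal G$, evaluated at $X$. They depend on disjoint sets of coordinates and satisfy
$$\dim a\le CM/k,\qquad|a|^2\le CM,\qquad\dim b\le CN/M,\qquad|b|^2\le CN/M.$$
Also $E(\zeta^2\mid X)\le C$ and $E(|\zeta|^s\mid X)^{1/s}\le C\sqrt s$.

Let $B$ be a fixed matrix. Bounding $f$ by $f_1$ and using orthonormality, the two variance terms of $\zeta ab^TB$ are at most $C\|B\|_F^2$ and $C(M/k)\|B\|^2$. Thus
$$[E_\nu B]\le C\lambda^{1/2}\sqrt{\frac{\|B\|_F^2+(M/k)\|B\|^2}{n_t}}+C\lambda^{3/2}\frac{\sqrt M\,[B^Tb]}{n_t}. \tag{7}$$

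The assumption $n_t\ge ku$ implies $N/n_t\le u$ and $n_t\ge M$. If $B$ has at most $CM/k$ orthonormal columns, (7) therefore gives
$$[E_\nu B]\le C\lambda^{3/2}\sqrt{u/n_t}. \tag{8}$$
This controls the first two terms of $\eta_{jl}$. With $B=I$, (7) gives
$$\sqrt{M/k}\,[E_2]\le C\lambda^{3/2}u/\sqrt{n_t}.$$
For $b$ independent of $E_2$, (8) with a single column gives
$$[E_2b]\le C\lambda^{3/2}\sqrt{N/M}\sqrt{u/n_t}.$$
Now apply (7) to $E_1$, conditionally on $E_2$, with $B=E_2^T$. Using $\|E_2\|_F^2\le C(M/k)\|E_2\|^2$, we find
$$[E_1E_2^T]\le C\lambda^2\frac u{n_t}+C\lambda^3\frac{\sqrt{N/n_t}\,\sqrt u}{n_t}\le C\lambda^3\frac u{n_t}.\qquad∎$$

**One round.** Let $m^*$ be a nearest point to $m$ in $\mathcal S_q$. Put $b_*=\|m-m^*\|$ and $\Delta=z-m^*$. Since $0\le1-f/f_1\le2\vartheta-1$,
$$\|\Delta\|\le(2\vartheta-1)\|g-m\|+b_*. \tag{9}$$

Let $G$ be the symmetric matrix in step 2. For each unit vector $y$,
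$$\big|y^TGy-|Z^Ty|^2\big|\le|Z^Ty|\,(\|E_1O\|+\|E_2O\|)+\|E_1E_2^T\|\le\tfrac12|Z^Ty|^2+\eta_{jl}.$$
Hence the $(Q+1)$-th eigenvalue of $G$ is at most $\frac32\sigma_{Q+1}(Z)^2+\eta_{jl}$. Taking $y\perp U_{jl}$ yields
$$\omega_{jl}^2\le3\sigma_{Q+1}(Z)^2+4\eta_{jl}\le\frac{3\|\Delta^{(jl)}\|_F^2}{Q+1-q}+4\eta_{jl}.$$
The second inequality holds because $Z-\Delta^{(jl)}$ has rank at most $q$. If $\dim\mathcal F_l\le Q$, then $\omega_{jl}=0$.

We have $\sum_{j,l}\|\Delta^{(jl)}\|_F^2\le d\|\Delta\|^2$. Lemma 2 and the choice of $Q$ give
$$\|\Pi z-m^*\|\le(2-\vartheta)\|\Delta\|+2\Big(q\sum_{j,l}\eta_{jl}\Big)^{1/2}. \tag{10}$$
The projection $\Pi$ is independent of $\hat z_3$ and has rank at most $Ck^d$, so
$$E\|\Pi(\hat z_3-z)\|^2\le Ck^d/n_t. \tag{11}$$
The rescaling in step 3 is the metric projection of $\mathcal P_M$ on a convex set containing $Pm$. It therefore does not increase the distance to $m$.

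**All rounds.** Put $e_t=(E\|g_t-m\|^2)^{1/2}$ and $\Lambda=k^d+ku\lambda^3$. Note that $(2-\vartheta)(2\vartheta-1)\le\vartheta$. From (9) to (11) and Lemma 3,
$$e_t\le\vartheta e_{t-1}+3b_*+C\sqrt{\Lambda/n_t}.$$
This also holds if $n_t<ku$, because $e_t$ is bounded.

Since $n_t\ge cn\vartheta^{t^*-t}$ and $\vartheta^{t^*}\le C/n$, summation gives
$$e_{t^*}\le C\big(b_*+\sqrt{\Lambda/n}\big).$$
There are at most $C\lambda^2$ candidate pairs $(k,M)$. Thus (6) and Lemma 1, applied conditionally on the first half of the data, prove (2).

For (3), let $\delta^2$ be the expression in braces there; we may assume $\delta\le1$. Take for $k$ and $M$ the largest powers of two not exceeding $\delta^{-1/\beta}$ and $\delta^{-1/\alpha}$. Then $M\le n$ and $\sqrt{kN}\le\delta^{-\gamma_{\rm comp}}$, so each term in (2) is $O(\delta^2)$.

Condition (4) is equivalent to $\gamma_{\rm comp}<d/\beta$, and it implies $1/\alpha<d/\beta$. Finally, all computations are linear algebra in spaces of dimension at most $Cn^d$. ∎

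### B.3 Proof of Theorem 3

**Test functions.** Fix a smooth $\psi$ with support in $(0,1)$, values in $[0,1]$, and $\psi=1$ on $[1/3,2/3]$. Let $k$ divide $M$. Divide the unit cube into $N=M^rk^{d-r}$ *cells*, indexed by
$$e\in\{0,\dots,M-1\}^r\times\{0,\dots,k-1\}^{d-r}.$$
For an array $T=(T_e)$ put
$$\Psi_e(x)=\prod_{j\le r}\psi(Mx_j-e_j)\prod_{j>r}\psi(kx_j-e_j),\qquad m_T=\sum_eT_e\Psi_e .$$
Then $\|m_T\|^2=c_\psi|T|^2/N$, where $|T|$ is the Euclidean norm and $0<c_\psi\le1$.

Let $k_1$ divide $M$ and let $j\le r$. A *$k_1$-slab* is the set of cells whose $j$-th side lies in a given interval of the $k_1$-grid. The rank of $T$ on this slab is its rank as a matrix with row index $e_j$.

**Lemma 4.** *(a) For $0\le\nu\le p+1$ and all $k'$, we have $B_{k'}(m_T)\le C\|m_T\|(M/k')^\nu$.*

*(b) If $T$ has rank at most $q/2$ on every $k_1$-slab, then $A_{k'}(m_T)\le C\|m_T\|(k/k')^\beta$ for all $k'\ge k_1$.*

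*Proof.* Project in the variable $x_j$ on piecewise polynomials on the $k'$-grid. By Poincaré's inequality the error is at most $C(k')^{-p-1}\|\partial_j^{p+1}m_T\|$, and it is also at most $\|m_T\|$. The supports of the $\Psi_e$ are disjoint, so the derivative has norm at most $CM^{p+1}\|m_T\|$, and at most $Ck^{p+1}\|m_T\|$ if $j>r$. Summing over $j$ proves (a).

For (b), take at most $q/2$ vectors $y$ spanning the column space of each slab, and form the functions $\sum_iy_i\psi(Mx_j-i)$. Piece these together separately over the even and over the odd slabs. This gives at most $q$ basis functions for each $j\le r$.

An interval of length $1/k'$ overlaps at most one slab of each parity. Thus on each cube of side $1/k'$, the function $m_T$ is a sum of products of $r$ basis functions, with coefficients depending only on $x_{r+1},\dots,x_d$. Projecting in these last variables gives a member of $V_{k'}(\Phi)$ with the stated error. ∎

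**Parameters.** We shall hide the unknown clique among about $\sqrt k$ simulated ones. They can share one local basis because few of them meet the same slab. This is the source of the factor $\sqrt k$.

Suppose that a polynomial-time estimator attains $\rho_n(\gamma)$ with $\gamma<\gamma_{\rm comp}$. For a large integer $L$ put
$$a_1=\lfloor L/\beta\rfloor-1,\qquad a_2=\lfloor L/\alpha\rfloor,\qquad s=ra_2+(d-r)a_1 .$$
Consider (A5) with this $s$ and clique size $\kappa=\lfloor v^{1/2-1/L}\rfloor$. Set
$$w=\lfloor v/s\rfloor,\quad k=w^{a_1},\quad M=w^{a_2},\quad\delta=w^{-L},\quad J=\lfloor\sqrt k\rfloor,\quad W=J\kappa^s,$$
$$n=\lceil W/\delta^2\rceil,\qquad\mu=1/\log v,\qquad\theta=\tfrac12\mu\sqrt{N/n}.$$
Then $N=w^s$, and $n$ is polynomial in $v$.

Let first $v\to\infty$ and then $L\to\infty$. The logarithms to base $1/\delta$ of $N$, $W$ and $\kappa^s/J$ tend respectively to
$$\gamma_{\rm lin},\qquad(\gamma_{\rm lin}+1/\beta)/2=\gamma_{\rm comp},\qquad(\gamma_{\rm lin}-1/\beta)/2>0.$$
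The assumption on $\gamma_{\rm lin}$ says that $\gamma_{\rm lin}<2+\gamma_{\rm comp}$. We can therefore fix $L$ so that, for some $c>0$ and all large $v$,
$$n/N\ge v^c,\qquad\rho_n(\gamma)\le\delta^2v^{-c},\qquad\kappa^s/J\ge v^c. \tag{12}$$

**From the hypergraph to a regression sample.** Fix $s$ disjoint groups of $w$ vertices. Written in base $w$, the index of a cell has $s$ digits. These select one vertex from each group, and so a potential edge. For a vertex set $S$, let $K(S)$ be the set of cells whose vertices all lie in $S$. It is a product set. Under the alternative, let $S_1$ be the planted clique. Draw independent uniform $\kappa$-sets $S_2,\dots,S_J$, and put
$$K_i=K(S_i),\qquad T=\sum_{i=1}^J1_{K_i}.$$

We pass to Gaussian variables in the manner of Ma & Wu (2015) and Brennan, Bresler & Huleihel (2018). Let $P_1$ be $\mathcal N(\mu,1)$ conditioned on $e^{\mu y-\mu^2/2}\le3/2$. This event has probability at least $1-e^{-c\log^2v}$. For large $v$, therefore, $P_0=2\mathcal N(0,1)-P_1$ is a probability measure. Both can be sampled by rejection.

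Draw $G_e$ from $P_1$ if the edge $e$ is present, and from $P_0$ otherwise. Under the null hypothesis $G$ is standard Gaussian. Under the alternative, given $S_1$, it is within total variation $o(1)$ of $\mathcal N(\mu1_{K_1},I)$. With a fresh standard Gaussian array $G'$ put
$$G^-=\frac{G-G'}{\sqrt2},\qquad G^+=\frac{G+G'+\mu\sum_{i\ge2}1_{K_i}}{\sqrt2}.$$

Draw $n$ uniform design points. By (12), with probability tending to one no cell contains more than $2n/N$ of them; otherwise stop. Let $y$ be the vector of the values $\sqrt2\,\theta\,\Psi_e(X_i)/\mu$ at the points in cell $e$. Then $|y|\le1$. Give these points the responses
$$yG_e^++(I-yy^T)^{1/2}\xi_e,$$
where $\xi_e$ is a fresh standard Gaussian vector.

Under the alternative, up to total variation $o(1)$, we have produced a sample from (A4) with $m=\theta m_T$. Given $S_1,\dots,S_J$, it is independent of $G^-\sim\mathcal N(\mu1_{K_1}/\sqrt2,I)$. We work with this exact law from now on.

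**Membership in $\mathcal M$.** Let $k_1=w^a$ with $a_1\le a\le a_2$. A $k_1$-slab fixes $a$ vertices, so $K_i$ meets it with probability at most
$$(\kappa/v)^a\le k_1^{-1/2-1/L}.$$
The probability that some $k$-slab is met by more than $L$ of the $K_i$ is thus at most
$$rk\,(Jk^{-1/2-1/L})^{L+1}\le rk^{-1/L}=o(1).$$

Call a $k_1$-slab *crowded* if more than $t=\lceil4\beta\rceil$ of the $K_i$ meet it. Let $T^{(a)}$ be the restriction of $T$ to the union of these slabs. Given $S_i$, a slab met by $K_i$ is crowded with probability at most $(Jk_1^{-1/2})^t\le(k/k_1)^{2\beta}$. Hence
$$E\sum_eT_e^{(a)}\le rW(k/k_1)^{2\beta}.$$
By Markov's inequality, the event
$$\Omega=\Big\{\max_eT_e\le L,\quad\sum_eT_e^{(a)}\le W(k/w^a)^{2\beta}\log v\ \text{ for }a_1\le a\le a_2\Big\}$$
has probability tending to one. It is symmetric in $S_1,\dots,S_J$.

Every array $T'$ satisfies $\|\theta m_{T'}\|^2\le\mu^2\delta^2|T'|^2/W$. Since $\sum_eT_e\le W$, we obtain, uniformly on $\Omega$,
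$$\sup|m|=o(1),\qquad\|m\|=o(\delta),\qquad\|\theta m_{T^{(a)}}\|\le o(\delta)(k/k_1)^\beta .$$
As $\delta M^\alpha\le1$, Lemma 4(a) gives the required bound on every $B_{k'}(m)$. For $k'<k$, the bound on $A_{k'}(m)$ follows from $\|m\|=o(k^{-\beta})$.

For $k'\ge k$, choose $k_1=w^a\le\min\{k',M\}$ as large as possible. Removing slabs from a product set leaves a product set. Therefore $T-T^{(a)}$ has rank at most $t\le q/2$ on every $k_1$-slab, and
$$A_{k'}(m)\le A_{k'}(\theta m_{T-T^{(a)}})+B_{k'}(\theta m_{T^{(a)}})\le o(\delta)(wk/k')^\beta .$$
For the first term we used Lemma 4(b). For the second we used $k'<wk_1$ if $k_1<M$, and Lemma 4(a) with $\nu=\beta$ if $k_1=M$. Since $\delta(wk)^\beta\le1$, we conclude that $m\in\mathcal M$ on $\Omega$ for all large $v$.

**The test.** Run the estimator on the sample. Draw $x_e$ uniformly from the product of the middle thirds of the sides of cell $e$, where $\Psi_e=1$. Put $\hat T_e=\hat m(x_e)/\theta$ and $\Delta=\hat T-T$. By (12),
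$$E(1_\Omega|\Delta|^2)\le CN\theta^{-2}\rho_n(\gamma)=o(W).$$
The law of the sample depends on the sets $S_i$ only through $T$. By exchangeability,
$$E\Big(1_\Omega\sum_{e\in K_1}\Delta_e^2\Big)=\frac1JE\Big(1_\Omega\sum_eT_e\Delta_e^2\Big)=o(\kappa^s).$$
With probability tending to one, each of the $s$ groups contains at least $\kappa/(2s)$ vertices of $S_1$, so that $|K_1|\ge c\kappa^s$.

The array $\tilde T=\hat T-\sum_{i\ge2}1_{K_i}$ can be computed, and it equals $1_{K_1}+\Delta$. With probability tending to one,
$$\langle\tilde T,1_{K_1}\rangle\ge c\kappa^s,\qquad|\tilde T|\le2\sqrt W.$$
The statistic $\langle\tilde T,G^-\rangle/|\tilde T|$ is then conditionally normal, with variance one and mean at least $c\mu\sqrt{\kappa^s/J}$. By (12) this mean exceeds a positive power of $v$.

Under the null hypothesis $G^-$ is standard Gaussian and independent of $\tilde T$. The statistic is then standard normal, or is defined as zero if $\tilde T=0$. Rejecting when it exceeds $\log v$ contradicts (A5). Formula (5) now follows from Theorems 1 and 2. ∎

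### B.4 Proof of Theorem 4

We use a dual certificate, following the method of Sohn & Wein (2025). Statistics with unrestricted dependence on the design also appear in the lower bounds of Schmidhuber & Hastings (2026) for noisy parities.

**The prior.** For $0<\delta\le1$, let $k$ and $M$ be the largest powers of two not exceeding $\delta^{-1/\beta}$ and $\delta^{-1/\alpha}$. Use the cells of B.3. Attach to cell $e$ a set $\nu(e)$ of $r+1$ *labels*: the cube of side $1/k$ containing it, and the pairs $(j,e_j)$ for $j\le r$.

Give all labels independent uniform signs. Let $\chi_e$ be the product of the signs in $\nu(e)$, and put
$$m=a\sum_e\chi_e\Psi_e,\qquad a=c_0\delta .$$
The array $\chi$ has rank one on every $k$-slab. By Lemma 4, and by $A_{k'}(m)\le\|m\|$ for $k'<k$, we have $m\in\mathcal M$ if the constant $c_0\le1$ is small enough.

Fix a cell $e^0$. We shall show that, for the values of $\delta$ chosen below, every statistic $F$ of degree at most $D$ satisfies
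$$E(F-\chi_{e^0})^2\ge\tfrac12. \tag{13}$$
Applying (13) to $\hat m(x)/(a\Psi_{e^0}(x))$ and integrating over all cells then bounds the Bayes risk below by $c\delta^2$.

**The certificate.** Let $e^i$ be the cell containing $X_i$. Condition on all $X_i$ and $|Y_i|$, which are independent of the signs of the labels. Then $\operatorname{sign}Y_i=\chi_{e^i}\zeta_i$. The variables $\zeta_i\in\{\pm1\}$ are independent of each other and of the label signs, with means
$$t_i=\tanh\big(a\Psi_{e^i}(X_i)|Y_i|\big).$$
The statistic $F$ is a linear combination of the products $\eta_I=\prod_{i\in I}\chi_{e^i}\zeta_i$ with $|I|\le D$.

Call $I$ a *solution* if the symmetric difference of the sets $\nu(e^i)$, $i\in I$, equals $\nu(e^0)$. Let $H(I)$ be one if $I$ contains a solution, and zero otherwise. Define
$$\omega_J=\sum_{I\subset J}(-1)^{|J\setminus I|}H(I),\qquad
\Gamma=\chi_{e^0}\sum_{|J|\le D}\omega_J\prod_{i\in J}\frac{t_i(\zeta_i-t_i)}{1-t_i^2}.$$

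Let $|I|\le D$. If $I$ is not a solution, the conditional expectations of $\Gamma\eta_I$ and $\chi_{e^0}\eta_I$ both vanish. If it is a solution, both equal $\prod_{i\in I}t_i$, because $\sum_{J\subset I}\omega_J=H(I)=1$. Thus $F\chi_{e^0}$ and $F\Gamma$ have the same conditional expectation. Since $F^2-2F\Gamma\ge-\Gamma^2$, we get
$$E(F-\chi_{e^0})^2\ge1-E\Gamma^2,\qquad
E\Gamma^2=E\sum_{|J|\le D}\omega_J^2\prod_{i\in J}\frac{t_i^2}{1-t_i^2}. \tag{14}$$

We have $\omega_\emptyset=0$ and $|\omega_J|\le2^{|J|}$. Given the design, the factors
$$\frac{t_i^2}{1-t_i^2}=\sinh^2\big(a\Psi_{e^i}(X_i)|Y_i|\big)$$
are independent and have means at most $Ca^2$.

**Counting.** Suppose that $\omega_J\ne0$. Then each $i\in J$ belongs to a minimal solution inside $J$, since otherwise the terms with and without $i$ cancel. Link two indices when their cells share a label. A minimal solution together with the index $0$ is connected, and every label occurs in it an even number of times. Consequently $J\cup\{0\}$ is connected, and every label that occurs in it occurs at least twice.

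Let $|J|=\ell$. Each of the $r+1$ types of label partitions $J\cup\{0\}$ into at most $(\ell+1)/2$ blocks. There are at most $(\ell+1)^{(r+1)(\ell+1)}$ systems of such partitions. Fix one.

By connectedness, the blocks of the cube labels can be ordered, starting with the block of $0$, so that each later block shares a label $(j,e_j)$ with an earlier one. This determines one coordinate of its cube and leaves at most $k^{d-1}$ choices. For each $j\le r$, each block of the $j$-th partition not containing $0$ leaves $M/k$ choices for the position within the cube. Hence the number of assignments of cells is at most
$$\{k^{d-1}(M/k)^r\}^{(\ell-1)/2}=(N/k)^{(\ell-1)/2}.$$

Each assignment has probability $N^{-\ell}$. Inserting this in (14) gives
$$E\Gamma^2\le\sum_{\ell=1}^D\frac{(Cna^2)^\ell}{\ell!\,N^\ell}(\ell+1)^{(r+1)(\ell+1)}\Big(\frac Nk\Big)^{(\ell-1)/2}
\le\sqrt{\frac kN}\sum_{\ell=1}^D\Big(\frac{CD^rna^2}{\sqrt{kN}}\Big)^\ell .$$

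Here $k\le N$ and $\sqrt{kN}\asymp\delta^{-\gamma_{\rm comp}}$. With $\delta=(nD^r)^{-1/(2+\gamma_{\rm comp})}$ and $c_0$ small, the bound is at most $1/2$. This proves (13) and the first assertion.

For $D=1$ the bound is $Cna^2/N$, where $N\asymp\delta^{-\gamma_{\rm lin}}$. The choice $\delta=n^{-1/(2+\gamma_{\rm lin})}$ proves the second assertion. ∎
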